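# Finitary Calculi for Probabilities, Actions, and Knowledge with Crisp and Fuzzy Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We axiomatise the fuzzy modal logic $\mathsf{EA^{Pr}}$ of probabilities, actions, and knowledge, answering a question of Kozhemiachenko and Sedlár. The calculus has finitely many axiom schemes and finitary rules, one of which carries a fresh-variable side condition. It is sound and complete for real-valued models on arbitrary frames, and one more scheme gives the logic of finitely branching frames. The side condition can be traded for one auxiliary connective. We then prove completeness for the extension in which probabilities apply to arbitrarily nested fuzzy events. For this extension, without actions and with finitely many agents, we determine when an ordinary calculus suffices: finitely many schematic axioms and rules that preserve truth in finite models can be complete if and only if every agent is introspective.

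## 1 Introduction

Specifications of uncertain systems often combine probabilities with knowledge and with the effects of actions. Kozhemiachenko and Sedlár (2026) introduced the logic $\mathsf{EA^{Pr}}$ for this purpose. Its formulas take values in $[0,1]$, its connectives add, multiply, divide, and compare probabilities, and its modalities take infima over accessible states. They name a sound and complete axiomatisation as a primary open problem, and they propose fuzzy events as a further direction. This paper addresses both.

**Probabilistic Calculi.** Fagin, Halpern, and Megiddo (1990) axiomatised linear and polynomial reasoning about probabilities. Fagin and Halpern (1994) added knowledge to the linear language. Their knowledge operators apply to two-valued statements, so they never return a number for further calculation. Hájek, Godo, and Esteva (1995) instead treated probabilities as truth degrees. The logic ŁΠ½ of Esteva, Godo, and Montagna (2001) supplies the arithmetic of an ordered field for such degrees.

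**Calculi for Fuzzy Modal Logics.** Once modalities return numbers, a calculus must relate arithmetic at a state to arithmetic at its successors. The calculi of Hansoul and Teheux (2013) for modal Łukasiewicz logic, and of Vidal, Esteva, and Godo (2017) for modal product logic, use rules with infinitely many premises. $\mathsf{EA^{Pr}}$ contains both sets of connectives. Moreover, its connectives are discontinuous and it lacks the finite model property.

**Contributions.** Our calculi rest on a *storage rule*, which gives a fresh name to the present value of a formula and makes that name available at the successors. We prove the following.

1. A finite calculus with this rule is complete for $\mathsf{EA^{Pr}}$ on arbitrary frames. One further scheme gives completeness on finitely branching frames (Theorem 1). With an auxiliary connective, the rule can be replaced by an axiom (Corollary 1).
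2. Completeness extends to nested probabilities of fuzzy events, over all finitely additive models and over finite models (Theorem 2). Agents may be *introspective*, meaning that they know their probabilities and give probability one to the states they consider possible, or they may be unrestricted.
3. With fuzzy events and an unrestricted agent, no calculus of schematic axioms and rules that preserve truth in finite models is complete if its schemes use boundedly many variables (Theorem 3). If all agents are introspective and there are no actions, the storage rule is unnecessary (Corollary 2).

We do not decide whether $\mathsf{EA^{Pr}}$ itself has a finite calculus with neither a side condition nor an auxiliary connective.

**Plan of the Paper.** Section 2 gives the languages and Section 3 the calculi. Section 4 proves completeness for $\mathsf{EA^{Pr}}$, and Section 5 treats fuzzy events. Sections 6 and 7 discuss related work and open questions. Proofs not given in the main text appear in the appendices.

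## 2 Language and Semantics

Fix countable sets $\mathtt{Act}$ of actions and $\mathtt{Agt}\neq\varnothing$ of agents, and a countably infinite set of variables. A *frame* is a nonempty set $W$ with a relation $\mathsf R_a$ for each action and an equivalence relation $\mathsf E_A$ for each agent.

**Definition 1 (Connectives).** On the unit interval $[0,1]_F$ of an ordered field $F$, the connectives are the constant $\frac12$ and
$$\neg x=1-x,\qquad x\to y=\min(1,1-x+y),\qquad x\bullet y=xy,$$
$$x\to_\Pi y=\begin{cases}1&\text{if }x\le y,\\ y/x&\text{otherwise.}\end{cases}$$
A *term* is built from variables by these connectives. A *tautology* is a term that is constantly $1$ on the real unit interval.

**Definition 2 (Crisp events).** *Event formulas* $\alpha$ are classical modal formulas with boxes $\mathsf K_A$ and $[a]$. The language $\mathcal L_{\mathsf{cr}}$ of $\mathsf{EA^{Pr}}$ is generated from the atoms $\mathsf{Pr}_A(\alpha)$ by the connectives and the operators $\mathsf K_A$ and $[a]$.

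A model is a frame with a classical valuation and a finitely additive probability measure $\mu_{w,A}$ for each state and agent. The domain of $\mu_{w,A}$ is an algebra of subsets of $W$ that contains the extensions of variables and is closed under the classical boxes. Values are given by Definition 1 and
$$\mathcal I(\mathsf{Pr}_A(\alpha),w)=\mu_{w,A}(\|\alpha\|),$$
$$\mathcal I(\mathsf K_A\phi,w)=\inf_{w\mathsf E_Au}\mathcal I(\phi,u),\qquad \mathcal I([a]\phi,w)=\inf_{w\mathsf R_au}\mathcal I(\phi,u),$$
where $\inf\varnothing=1$.

**Definition 3 (Fuzzy events).** The language $\mathcal L_{\mathsf{fz}}$ is generated from variables by the connectives and the operators $\mathsf K_A$, $[a]$, and $\mathsf{Pr}_A$, with unrestricted nesting. A model is a frame with a $[0,1]$-valued valuation and finitely additive probability measures $\mu_{w,A}$ on $2^W$. Following Zadeh (1968), we put
$$\mathcal I(\mathsf{Pr}_A\phi,w)=\int\mathcal I(\phi,\cdot)\,d\mu_{w,A}.$$
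We also fix a set $\mathtt{Int}\subseteq\mathtt{Agt}$, possibly empty, of *introspective* agents. For $A\in\mathtt{Int}$, models must satisfy $\mu_{w,A}(\mathsf E_A(w))=1$, and $\mu_{w,A}=\mu_{u,A}$ whenever $w\mathsf E_Au$.

A formula is *valid* if it has value $1$ at every state of every model.

**Example 1.** Let $p$ be the degree to which a machine is worn. Then $\mathsf{Pr}_A\mathsf{Pr}_Bp$ is $A$'s estimate of $B$'s estimate of the wear. The formula $[a]\neg(\mathsf{Pr}_A(p\bullet p)\to\mathsf{Pr}_Ap\bullet\mathsf{Pr}_Ap)$ gives the infimum of the variances that $A$ may assign to the wear after action $a$.

**Convention 1.** We write $\Box$ for any $\mathsf K_A$ or $[a]$, and $\Diamond$ for $\neg\Box\neg$. Rational constants, the equivalence $\leftrightarrow$, the truncated sum $\oplus$, the truncated difference $\ominus$, and $x\odot y=\max(0,x+y-1)$ are definable. We put
$$\triangle\phi:=\neg\phi\to_\Pi0,\qquad(\phi\le\psi):=\triangle(\phi\to\psi).$$
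Thus $\triangle\phi$ is $1$ if $\phi$ is $1$, and is $0$ otherwise. Boolean combinations of formulas $\triangle\phi$ are called *crisp*. Examples are $(\phi<\psi)$ and $(\phi=\psi)$.

Finite local entailment reduces to validity by means of $\triangle$, so we consider only validity.

We write $\overline G$ for the real closure of an ordered field $G$. We use the following facts (Bochnak, Coste, and Roy 1998; Prestel and Delzell 2001, Chapters 1–2).

- **(F1)** Real closed fields have quantifier elimination. Hence a sentence with parameters in $G$ has the same truth value in all real closed extensions of $G$.
- **(F2)** In a real closed extension of $G$, the elements definable over $G$ are those of $\overline G$. Every positive element of $\overline G$ exceeds a positive element of $G$.
- **(F3)** A closed subset of $\overline G^{\,m}$ definable over $G$ is a finite union of finite intersections of sets $\{P\ge0\}$ with $P\in G[y_1,\dots,y_m]$.
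- **(F4)** Let $T$ be a subset of a field of characteristic zero that contains all squares and is closed under sums and products. Then $T$ contains every element that is nonnegative in all orderings making $T$ nonnegative.

**Convention 2.** A *condition* is a parameter-free first-order formula $\theta(\vec z)$ in the language of ordered rings. Every rational polynomial, truncated to $[0,1]$, is a term. Indeed, it can be written as $n(P^+-P^-)$, where each of $P^\pm$ has nonnegative coefficients with sum at most $1$. By (F1), each condition therefore has a crisp term whose value at $\vec z\in[0,1]_F^m$ is $1$ exactly when $\theta(\vec z)$ holds in $\overline F$. We write $\theta(\vec\phi)$ for the result of substituting formulas $\vec\phi$ into this term.

## 3 The Calculi

**Definition 4 (Records).** We put
$$\mathsf{Rec}_\Box(\chi,\psi):=(\psi\le\Box\chi)\wedge(\Diamond\chi\le\psi),$$
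and, in $\mathcal L_{\mathsf{fz}}$,
$$\mathsf{Rec}_{\mathsf{Pr}_A}(\chi,\psi):=(\mathsf{Pr}_A\chi=\psi)\wedge(\mathsf{Pr}_A(\chi\bullet\chi)=\psi\bullet\psi).$$

The first formula says that $\chi$ has, at every successor, the value that $\psi$ has now. The second says that $\chi$ has this value as its mean and has variance zero.

**Definition 5 (Calculi).** All our calculi contain a finite axiomatisation of the tautologies, with modus ponens and the rule $\phi/\triangle\phi$ (Esteva, Godo, and Montagna 2001). They also contain the rules $\phi/\Box\phi$ and $\alpha/\mathsf{Pr}_A\alpha$, and the following schemes, where $\circ\in\{\to,\bullet,\to_\Pi\}$.

| Name | Scheme |
|---|---|
| (K) | $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$ |
| (R1) | $\mathsf{Rec}_\Box(\frac12,\frac12)$ and $\mathsf{Rec}_\Box(\chi,\psi)\to\mathsf{Rec}_\Box(\neg\chi,\neg\psi)$ |
| (R2) | $\mathsf{Rec}_\Box(\chi,\psi)\wedge\mathsf{Rec}_\Box(\chi',\psi')\to\mathsf{Rec}_\Box(\chi\circ\chi',\psi\circ\psi')$ |
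| (R3) | $\mathsf{Rec}_\Box(\chi,\psi)\to((\psi\le\Box\phi)\leftrightarrow\Box(\chi\le\phi))$ |
| (T) | $\mathsf K_A\phi\to\phi$ |
| (I) | $\mathsf{Rec}_{\mathsf K_A}(\mathsf K_A\phi,\mathsf K_A\phi)$ |
| (P1) | $\mathsf{Pr}_A(\alpha\to\beta)\to(\mathsf{Pr}_A\alpha\to\mathsf{Pr}_A\beta)$ |
| (P2) | $\mathsf{Pr}_A\neg\alpha\leftrightarrow\neg\mathsf{Pr}_A\alpha$ |
| (P3) | $\mathsf{Pr}_A(\alpha\oplus\beta)\leftrightarrow((\mathsf{Pr}_A\alpha\to\mathsf{Pr}_A(\alpha\odot\beta))\to\mathsf{Pr}_A\beta)$ |

The *storage rule* for an operator $O$ is
$$(\mathrm{Store}_O)\qquad\frac{\mathsf{Rec}_O(q,\psi)\to\chi}{\chi}\qquad(q\text{ fresh for }\psi\text{ and }\chi).$$

The calculus $\mathsf H$ for $\mathcal L_{\mathsf{cr}}$ has the storage rule for every $[a]$. Here $q$ is an atom $\mathsf{Pr}_B(p)$ whose variable $p$ occurs in neither $\psi$ nor $\chi$. The letters $\alpha,\beta$ range over event formulas, in which $\neg,\to,\oplus,\odot$ are read classically. Event theorems are generated by the usual calculus, with $\mathbf{S5}$ for each $\mathsf K_A$ and $\mathbf K$ for each $[a]$.

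The calculus $\mathsf{HF}$ for $\mathcal L_{\mathsf{fz}}$ has the storage rule for every $[a]$ and for every $\mathsf{Pr}_A$ with $A\notin\mathtt{Int}$. Here $q$ is a variable and $\alpha,\beta$ are arbitrary formulas. It has three further schemes.

| Name | Scheme |
|---|---|
| (P4) | $\mathsf{Rec}_{\mathsf{Pr}_A}(\chi,\psi)\to(\mathsf{Pr}_A(\chi\bullet\phi)=\psi\bullet\mathsf{Pr}_A\phi)$ |
| (P5) | $\mathsf K_A\phi\to\mathsf{Pr}_A\phi$, for $A\in\mathtt{Int}$ |
| (P6) | $\mathsf{Rec}_{\mathsf K_A}(\mathsf{Pr}_A\phi,\mathsf{Pr}_A\phi)$, for $A\in\mathtt{Int}$ |

The *finite variants* are $\mathsf H_{\mathsf{fin}}=\mathsf H+(\mathrm W1)$ and $\mathsf{HF}_{\mathsf{fin}}=\mathsf{HF}+(\mathrm W1)+(\mathrm W2)$, where
$$(\mathrm W1)\ \ \Box(0<\phi)\to(0<\Box\phi),\qquad(\mathrm W2)\ \ (\mathsf{Pr}_A\phi=0)\to(\mathsf{Pr}_A(0<\phi)=0).$$

**Example 2.** We derive $[a]\phi\bullet[a]\psi\le[a](\phi\bullet\psi)$. Assume $\mathsf{Rec}_{[a]}(q,[a]\phi)$ and $\mathsf{Rec}_{[a]}(q',[a]\psi)$, with $q,q'$ fresh. By (R3), we get $[a](q\le\phi)$ and $[a](q'\le\psi)$. By (K), these give $[a](q\bullet q'\le\phi\bullet\psi)$. Now (R2) and (R3) give the inequality, and two uses of the storage rule discharge the assumptions.

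**Proposition 1 (Soundness).** *The theorems of $\mathsf H$ and $\mathsf{HF}$ are valid. The theorems of $\mathsf H_{\mathsf{fin}}$ are valid on finitely branching frames, and those of $\mathsf{HF}_{\mathsf{fin}}$ are valid in finite models.*

The storage rule is sound because a fresh $q$ can be given any constant value. Appendix A has the details.

## 4 Completeness for $\mathsf{EA^{Pr}}$

**Theorem 1.** *Let $\phi_0\in\mathcal L_{\mathsf{cr}}$.*

1. *$\mathsf H$ proves $\phi_0$ iff $\phi_0$ is valid.*
2. *$\mathsf H_{\mathsf{fin}}$ proves $\phi_0$ iff $\phi_0$ is valid on finitely branching frames, iff $\phi_0$ is valid in finite models.*

We describe, by a condition, the tuples of values that the subformulas of $\phi_0$ can take. We then show that the calculus proves this description. The construction is given for both languages, and the one step specific to fuzzy events is left to Section 5.

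Fix one of the four calculi, write $\vdash$ for provability in it, and fix a formula $\phi_0$.

**Definition 6 (Valuations).** A *valuation* is a map $v$ from formulas to $[0,1]_F$, for some ordered field $F$, that commutes with the connectives and sends all theorems to $1$. It is *rich* if, for every operator $O$ with a storage rule and every $\psi$, there is $\chi$ with $v(\mathsf{Rec}_O(\chi,\psi))=1$.

A subset $V$ of $[0,1]_F$ that contains $\frac12$ and is closed under the connectives is the unit interval of the subfield $\{\pm x/y\mid x,y\in V,\ y\ne0\}$. We may therefore assume that valuations are onto.

**Lemma 1.**

1. *Let $\Gamma$ be a set of crisp formulas such that $\nvdash\bigwedge\Gamma_0\to\chi$ for all finite $\Gamma_0\subseteq\Gamma$. Then some valuation sends $\Gamma$ to $1$ and $\chi$ to a value below $1$.*
2. *If every rich valuation sends $\chi$ to $1$, then $\vdash\chi$.*

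The *depth* of a formula counts nested boxes and, in $\mathcal L_{\mathsf{fz}}$, also the operators $\mathsf{Pr}_A$. In $\mathcal L_{\mathsf{cr}}$, an atom $\mathsf{Pr}_A(\alpha)$ has depth $0$ and no proper subformulas. Let $\Phi_d$ list the subformulas of $\phi_0$ of depth at most $d$. An *$A$-formula* is a formula $\mathsf K_A\phi$ or, in $\mathcal L_{\mathsf{fz}}$ with $A\in\mathtt{Int}$, a formula $\mathsf{Pr}_A\phi$.

**Definition 7 (Profiles).** Over a real closed field, we define sets $T_d\subseteq[0,1]^{\Phi_d}$ by recursion. For $d>0$ and $x\in[0,1]^{\Phi_d}$, let $X_\Box(x)$ consist of all $y\in T_{d-1}$ such that:

- $y(\phi)\ge x(\Box\phi)$ for every $\Box\phi\in\Phi_d$;
- if $\Box=\mathsf K_A$, then $y(\psi)=x(\psi)$ for every $A$-formula $\psi\in\Phi_{d-1}$.

Put $Y_A(x)=X_{\mathsf K_A}(x)$ if $A\in\mathtt{Int}$, and $Y_A(x)=T_{d-1}$ otherwise. Then $x\in T_d$ iff the following hold, with (C2)–(C4) imposed only for $d>0$.

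- **(C1)** The tuple $x$ respects the connectives, and for $d>0$ its restriction to $\Phi_{d-1}$ lies in $T_{d-1}$. In $\mathcal L_{\mathsf{cr}}$, moreover, each vector $(x(\mathsf{Pr}_A\alpha))_{\mathsf{Pr}_A\alpha\in\Phi_0}$ is a convex combination of the $0/1$ vectors that these events can take at a state of a classical model.
- **(C2)** $x(\mathsf K_A\phi)\le x(\phi)$ for all $\mathsf K_A\phi\in\Phi_d$.
- **(C3)** $x(\Box\phi)=\inf\{y(\phi)\mid y\in X_\Box(x)\}$ for all $\Box\phi\in\Phi_d$.
- **(C4)** In $\mathcal L_{\mathsf{fz}}$, for each agent $A$, let $\mathsf{Pr}_A\phi_1,\dots,\mathsf{Pr}_A\phi_m$ be the formulas of this form in $\Phi_d$. Then $(x(\mathsf{Pr}_A\phi_i))_i$ lies in the closed convex hull of $Z_A(x)=\{(y(\phi_i))_i\mid y\in Y_A(x)\}$.

For the finite variants, the infimum in (C3) must be attained whenever it is below $1$, and (C4) uses the convex hull without closure.

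By Carathéodory's theorem, membership in $T_d$ is expressed by a condition. Thus $T_d(\Phi_d)$ is a crisp formula.

**Lemma 2 (Realisation).** *Every real $x\in T_d$ is the tuple of values of $\Phi_d$ at some state of a model. For the finite variants, the model can be chosen finite.*

The model is built from a tree whose nodes are labelled by profiles (Appendix A). The next lemma is the main step.

**Lemma 3.** $\vdash T_d(\Phi_d)$ *for every $d$.*

*Proof.* We use induction on $d$. Let $v$ be a rich valuation into $F$, and let $x$ be its restriction to $\Phi_d$. By Lemma 1, it suffices to show that $x\in T_d$ over $\overline F$.

The first sentence of (C1) holds by the definition of a valuation and the induction hypothesis. In $\mathcal L_{\mathsf{cr}}$, (P1)–(P3) make $\alpha\mapsto v(\mathsf{Pr}_A\alpha)$ a finitely additive $F$-valued probability on events modulo provable equivalence. Unsatisfiable events are refutable and receive probability $0$. The probabilities of the complete conjunctions of the relevant events and their negations are therefore the required convex coefficients. Clause (C2) follows from (T). Clause (C4) is proved in Section 5 and Appendix B.

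For (C3), fix $\Box$. Call $c$ *recorded* if there are formulas $\hat c$ and $\psi_c$ with
$$v(\psi_c)=c,\qquad v(\mathsf{Rec}_\Box(\hat c,\psi_c))=1.$$
Fix such formulas for each recorded $c$, and use the same notation for tuples. By (R1) and (R2), the recorded values form the unit interval of a subfield $G\subseteq F$. If $\Box=[a]$, then $G=F$ by richness. If $\Box=\mathsf K_A$, then $G$ contains the values of all $A$-formulas, by (I) and (P6). In both cases, $G$ contains every $v(\Box\phi)$, and $X_\Box(x)$ is definable over $G$.

Call a crisp formula $\gamma$ *forced* if $v(\Box\gamma)=1$. For recorded parameters $c$, we have the following.

(i) Crisp theorems are forced, and forced formulas are closed under tautological consequence. This follows from necessitation and (K).

(ii) If a condition $\theta(c)$ holds, then $\theta(\hat c)$ is forced. Indeed, (R1) and (R2) give $v(\mathsf{Rec}_\Box(\theta(\hat c),\theta(\psi_c)))=1$, and $v(\theta(\psi_c))=1$.

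(iii) $c\le v(\Box\phi)$ iff $(\hat c\le\phi)$ is forced. This is (R3).

(iv) If $\theta(y,c)$ holds for all $y\in X_\Box(x)$, then $\theta(\Phi_{d-1},\hat c)$ is forced.

To prove (iv), write the definition of $X_\Box(x)$ as $X(y,c')$, with recorded parameters $c'$. We check that each part of $X(\Phi_{d-1},\hat c')$ is forced. The formula $T_{d-1}(\Phi_{d-1})$ is a theorem by induction, and the lower bounds are forced by (iii). If $\psi$ is an $A$-formula with value $e$, then $v$ satisfies both $\mathsf{Rec}_{\mathsf K_A}(\psi,\psi)$ and $\mathsf{Rec}_{\mathsf K_A}(\hat e,\psi_e)$, so $(\psi=\hat e)$ is forced as in (ii). Now apply (ii) to the true condition $\forall y\,(X(y,c')\to\theta(y,c))$, and use (i).

Let $\Box\phi\in\Phi_d$ and $b=v(\Box\phi)$. Let $s$ be the infimum in (C3). Clearly $s\ge b$. Suppose $s>b$. By (F2), $s\in\overline G$, and there is $r\in G$ with $b<r\le s$. By (iv), $(\hat r\le\phi)$ is forced. Then (iii) gives $r\le b$, a contradiction.

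For the finite variants, suppose that $b<1$ is not attained. By (iv), $(0<\phi\ominus\hat b)$ is forced. By (W1), the recorded value $\varepsilon=v(\Box(\phi\ominus\hat b))$ is positive. Put $r=\min(1,b+\varepsilon)>b$. The formulas
$$(\hat\varepsilon\le\phi\ominus\hat b),\qquad(0<\hat\varepsilon),\qquad(\hat r=\hat b\oplus\hat\varepsilon)$$
are forced by (iii) and (ii). Hence $(\hat r\le\phi)$ is forced, and again $r\le b$, a contradiction. ∎

*Proof of Theorem 1.* Soundness is Proposition 1. Suppose that $\phi_0$ is valid or, for the finite variant, valid in finite models. Let $d$ be its depth. By Lemma 2, every real $x\in T_d$ has $x(\phi_0)=1$. Hence $T_d(\Phi_d)\to\phi_0$ is an instance of a tautology, and Lemma 3 gives $\vdash\phi_0$. ∎

The storage rule was used only to obtain rich valuations. A connective meaning 'before the last action' does the same work.

**Corollary 1.** *Add a unary connective $\mathsf Y$ to $\mathcal L_{\mathsf{cr}}$. In $\mathsf H$ or $\mathsf H_{\mathsf{fin}}$, replace the storage rule by the axiom $\mathsf{Rec}_{[a]}(\mathsf Y\psi,\psi)$. The resulting calculus has no side conditions and has the same $\mathsf Y$-free theorems.*

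*Proof.* Every valuation is now rich, so the completeness proof applies to $\mathsf Y$-free formulas unchanged.

Conversely, suppose that the original calculus does not prove $\phi_0$. By Lemma 3, some real $x\in T_d$ has $x(\phi_0)<1$. In the tree constructed for $x$ in Lemma 2, evaluate $\mathsf Y\psi$ at a node as $\psi$ at its parent, and arbitrarily at the root. The tree is closed under the accessibility relations, and every $\mathsf R_a$-successor of a node is one of its children. So all theorems of the new calculus hold throughout the tree, while $\phi_0$ fails at the root. ∎

## 5 Fuzzy Events

### 5.1 Completeness

**Theorem 2.** *For every choice of $\mathtt{Int}$, the calculus $\mathsf{HF}$ proves exactly the valid formulas of $\mathcal L_{\mathsf{fz}}$. The calculus $\mathsf{HF}_{\mathsf{fin}}$ proves exactly those valid in finite models.*

The proof of Theorem 1 applies once (C4) has been verified in Lemma 3. It is natural to try to separate the vector of expectations from the convex hull by a hyperplane and to record its coefficients. However, the field $G$ of recorded values need not be real closed, and no such hyperplane need exist over $G$.

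**Example 3.** Let $G=\mathbb Q(\varepsilon)$, with $\varepsilon$ a positive infinitesimal. The convex set
$$\{y\in[0,1]^2\mid y_2-\tfrac12\ge\sqrt2\,(y_1-\tfrac12)\}$$
is definable without parameters and omits $(\frac12,\frac12-\varepsilon)$. Every separating line has slope infinitely close to $\sqrt2$, so none is defined over $G$.

We get around this with sums of squares. Regard each formula as a function on the set of all valuations, taken up to isomorphism, and let $\mathcal A$ be the $\mathbb Q$-algebra generated by these functions. Its elements are bounded by integers. By Convention 2, those between $0$ and $1$ are exactly the formulas.

Fix a valuation $v$ and an agent $A$, and put $\mathbb E(\phi)=v(\mathsf{Pr}_A\phi)$. By Lemma 1, necessitation, and (P1), this map is well defined and monotone on the unit interval of $\mathcal A$, and $\mathbb E(1)=1$. If $\phi+\psi\le1$, then (P2) gives $\mathbb E\phi+\mathbb E\psi\le1$, and (P3) gives $\mathbb E(\phi+\psi)=\mathbb E\phi+\mathbb E\psi$. Hence $\mathbb E$ extends to a positive $\mathbb Q$-linear functional on $\mathcal A$. A crisp formula $\gamma$ is *almost sure* if $\mathbb E\gamma=1$.

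**Lemma 4 (Moments).** *Let $G$ be a subfield containing the values of $\mathbb E$. Suppose that each $c\in[0,1]_G$ has a formula $\hat c$ with*
$$\mathbb E(\hat c f)=c\,\mathbb E(f)\qquad\text{for all }f\in\mathcal A.\tag{1}$$
*Let $S\subseteq[0,1]_{\overline G}^m$ be defined by $\theta(y,c)$, where $c$ is a tuple from $[0,1]_G$ and $\theta$ is built by $\wedge,\vee$ from inequalities $P\ge0$ with rational coefficients. If $\theta(\vec\phi,\hat c)$ is almost sure, then $(\mathbb E\phi_1,\dots,\mathbb E\phi_m)$ lies in the convex hull of $S$.*

*Proof sketch.* Let $\ell$ be an affine function over $\overline G$ that is nonnegative on $S$. Near each relevant valuation, $\ell(\vec\phi)$ is a weighted sum of squares, up to an error smaller than every positive element of $G$. Equation (1) makes the expectations of weighted squares nonnegative, even when their coefficients lie in $\overline G$. Compactness then yields $\mathbb E(\ell(\vec\phi))\ge0$. ∎

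Appendix B gives the full proof and derives (C4).

### 5.2 When Ordinary Calculi Suffice

A *schematic rule* has finitely many premises and one conclusion in $\mathcal L_{\mathsf{fz}}$, and may be used under every substitution. Axioms are rules without premises. Such a rule is *sound* if, in every finite model where its premises have value $1$ everywhere, so does its conclusion. All axioms and rules of $\mathsf{HF}_{\mathsf{fin}}$ except the storage rule are of this kind.

Let $\mathsf{Cov}_n$ be the crisp formula saying that the matrix
$$\big(\mathsf{Pr}_A(p_i\bullet p_j)-\mathsf{Pr}_Ap_i\cdot\mathsf{Pr}_Ap_j\big)_{i,j\le n}$$
is positive semidefinite. It is valid, since variances are nonnegative.

**Theorem 3.** *Let $A\notin\mathtt{Int}$. Then $\mathsf{Cov}_n$ cannot be derived by sound schematic rules that each contain fewer than $n$ variables.*

*Proof.* Suppose there is such a derivation, with $N\ge2$ steps. By substitution, we may assume that only $p_1,\dots,p_n$ occur in it. We construct a signed measure that no single step can distinguish from a probability measure.

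For $z\in[0,1]^n$, let $\phi^\circ(z)$ be the value of $\phi$ in the one-state model with reflexive relations in which $p_i$ has value $z_i$. Each $\phi^\circ$ is semialgebraic. By soundness, $\phi^\circ\equiv1$ for every line $\phi$ of the derivation.

Step $j$ applies a rule under a substitution $\sigma_j$ of formulas $\psi_1,\dots,\psi_k$ for its variables, where $k<n$. Let $\Psi_j=(\psi_1^\circ,\dots,\psi_k^\circ)$. A semialgebraic map is $C^1$ and of locally constant rank outside a nowhere dense set. Hence there is $y\in(0,1)^n$ such that, for every $j$, the fibre of $\Psi_j$ through $y$ contains a $C^1$ curve passing through $y$ with a nonzero tangent $t_j$.

Choose $\kappa\in\mathbb R^n$ with $\kappa\cdot t_j\ne0$ for all $j$. For small $h>0$, each curve meets the hyperplane $\kappa\cdot(z-y)=h$ at a point $y_j$ near $y$. Put
$$\nu=\frac1{N-1}\Big(\sum_{i=1}^N\delta_{y_i}-\delta_y\Big),\qquad\nu_j=\frac1{N-1}\sum_{i\ne j}\delta_{y_i}.$$
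Each $\nu_j$ is a probability measure. Since $\Psi_j(y_j)=\Psi_j(y)$, the measures $\nu$ and $\nu_j$ give the same integral to every function that factors through $\Psi_j$.

Define a value $|\phi|$ for every formula as follows. Variables have value $0$ and connectives act as usual. The value $|\mathsf{Pr}_A\phi|$ is $\int\phi^\circ d\nu$, truncated to $[0,1]$. All other operators act as the identity.

We show by induction that every line has value $1$. For step $j$, take a model with distinct states $w,s_1,\dots,s_N$ and identity relations. Every measure is concentrated at its own state, except $\mu_{w,A}$, which is uniform on $\{s_i\mid i\ne j\}$. Give each variable $p$ of the rule the value $|\sigma_jp|$ at $w$ and $(\sigma_jp)^\circ(y_i)$ at $s_i$.

Every formula $\chi$ in these variables then has value $(\sigma_j\chi)^\circ(y_i)$ at $s_i$ and $|\sigma_j\chi|$ at $w$. This follows by induction on $\chi$, where the case of $\mathsf{Pr}_A$ uses that $(\sigma_j\chi)^\circ$ factors through $\Psi_j$. So the premises of the rule hold throughout this finite model. By soundness, the conclusion holds at $w$, and line $j$ has value $1$.

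Thus $|\mathsf{Cov}_n|=1$. For small $h$, the $\nu$-integrals of $z_i$ and $z_iz_l$ lie in $(0,1)$ and are not truncated. So the covariance matrix of $\nu$ is positive semidefinite. But $g(z)=\kappa\cdot(z-y)-h$ vanishes at every $y_i$, whence
$$\int g^2d\nu-\Big(\int g\,d\nu\Big)^2\le-\frac{h^2}{N-1}<0.$$
This is a contradiction. ∎

**Corollary 2.** *Let $\mathtt{Act}=\varnothing$ and let $\mathtt{Agt}$ be finite. The valid formulas of $\mathcal L_{\mathsf{fz}}$ are axiomatisable by finitely many sound schematic rules iff $\mathtt{Int}=\mathtt{Agt}$. The same holds for validity in finite models.*

*Proof.* If $\mathtt{Int}=\mathtt{Agt}$, the calculi of Theorem 2 have no storage rule. Otherwise, apply Theorem 3 with $n$ sufficiently large. ∎

## 6 Related Work

The closest work is that of Kozhemiachenko and Sedlár (2025; 2026), who study tableaux and complexity and, for the full language, assume finite branching. Our proofs do not use those results. Corsi et al. (2023) axiomatise a probabilistic logic with one $\mathbf{S5}$ modality, without actions or product connectives. Bou et al. (2011) axiomatise modal logics over finite residuated lattices. Diaconescu, Metcalfe, and Schnüriger (2018) give a finitary calculus for a fragment of a real-valued modal logic based on addition. None of these three calculi combines modalities with both real addition and multiplication.

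The storage rule follows the pattern of Gabbay's (1981) irreflexivity rule and the density rule of Takeuti and Titani (1984). Its reading comes from the auxiliary variables that hold initial values in Hoare logic. Axioms (P1)–(P3) go back to Hájek, Godo, and Esteva (1995). Real closed fields were used for probabilistic completeness by Fagin, Halpern, and Megiddo (1990), and sums of squares by Ibeling et al. (2023). In both works, multiplication applies to probabilities. In Lemma 4 it also applies to the random variables being integrated.

Probabilities of Łukasiewicz events are studied by Flaminio and Godo (2007), Flaminio and Montagna (2009), and Flaminio (2021). Halpern and Pucella (2007) axiomatise linear reasoning about expectation. Zhou (2014) axiomatises threshold probabilities for introspective agents using an infinitary rule. Theorem 3 exhibits an obstruction that arises when events can be multiplied, and Theorem 2 shows that either introspection or the storage rule removes it.

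## 7 Conclusion and Future Work

We have axiomatised $\mathsf{EA^{Pr}}$ and its extension by nested fuzzy events. In each case, completeness follows once the numbers computed at a state can be named at its successors. Introspection provides such names for knowledge, and the storage rule provides them for actions and unrestricted probabilities.

Two questions remain. The first is whether finitely many schematic axioms of $\mathcal L_{\mathsf{cr}}$ can replace the storage rule for actions. The signed measure in Theorem 3 has no evident analogue for infima. The second is whether Theorem 3 extends to rules that preserve validity without preserving truth in each finite model.

## A Proofs of Sections 3 and 4

**Proof of Proposition 1.** The formula $\mathsf{Rec}_\Box(\chi,\psi)$ holds at $w$ iff $\mathcal I(\chi,u)=\mathcal I(\psi,w)$ for all successors $u$, including when there are none. This gives (R1)–(R3) and (I). The schemes (K), (T), and (P1)–(P3), and all rules other than storage, are immediate from the semantics. The schemes (P5) and (P6) follow from introspection.

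For (P4), let $c$ be the present value of $\psi$. The antecedent gives $\int(\chi-c)^2=0$, so $\int(\chi-c)\phi=0$ by the Cauchy–Schwarz inequality. The scheme (W1) holds when successor sets are finite, and (W2) holds in finite models.

For the storage rule, suppose $\mathcal I(\chi,w)<1$, and put $c=\mathcal I(\psi,w)$. In $\mathcal L_{\mathsf{fz}}$, give $q$ the value $c$ everywhere.

In $\mathcal L_{\mathsf{cr}}$, let $q=\mathsf{Pr}_B(p)$. Take two disjoint copies of the model, and make $p$ true exactly on the second. At both copies of a state $u$, give agent $A$ the measure
$$(X\times\{0\})\cup(Y\times\{1\})\ \longmapsto\ (1-c)\,\mu_{u,A}(X)+c\,\mu_{u,A}(Y),$$
where $X,Y$ range over the domain of $\mu_{u,A}$. Formulas without $p$ keep their values, and $q$ has value $c$ everywhere.

In either language, the premise of the rule now fails at $w$ or at its copies. Both constructions preserve finiteness and finite branching. ∎

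**Proof of Lemma 1.** For item 1, extend the theory of ordered fields by one constant in $[0,1]$ for each formula. Add sentences saying that these constants respect the connectives, that theorems and members of $\Gamma$ equal $1$, and that $\chi<1$.

Suppose that a finite part of this theory has no model on $\mathbb R$. Then, for some theorems $\tau_1,\dots,\tau_r$ and some finite $\Gamma_0\subseteq\Gamma$, the formula
$$\textstyle\bigwedge_i\triangle\tau_i\to(\bigwedge\Gamma_0\to\chi)$$
is an instance of a tautology. Hence $\vdash\bigwedge\Gamma_0\to\chi$, contrary to assumption. First-order compactness now gives the valuation.

For item 2, suppose $\nvdash\chi$. Enumerate all pairs $(O_i,\psi_i)$ in which $O_i$ has a storage rule. Put $\rho_i=\mathsf{Rec}_{O_i}(q_i,\psi_i)$, where $q_i$ is fresh for $\chi$, $\psi_i$, and $\rho_0,\dots,\rho_{i-1}$. If $\vdash\bigwedge_{i\le n}\rho_i\to\chi$, the storage rule removes $\rho_n,\dots,\rho_0$ in turn, and $\vdash\chi$. So item 1 applies to the set of all $\rho_i$ and gives a rich valuation with $v(\chi)<1$. ∎

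**Proof of Lemma 2.** We build a tree in which each node $s$ has a level $e$ and a label $x_s\in T_e$. The root has level $d$ and label $x$. For the actions and agents occurring in $\phi_0$, a node $s$ of level $e>0$ receives the following children of level $e-1$:

- one *$a$-child* for each label in $X_{[a]}(x_s)$;
- one *$A$-child* for each label in $X_{\mathsf K_A}(x_s)$, unless $s$ is itself an $A$-child;
- in $\mathcal L_{\mathsf{fz}}$ with $A\notin\mathtt{Int}$, one *$A$-sample* for each label in $T_{e-1}$.

The relation $\mathsf R_a$ joins a node to its $a$-children. An $\mathsf E_A$-class consists of a node that is not an $A$-child, called its *top*, together with the $A$-children of that node.

In $\mathcal L_{\mathsf{fz}}$, variables take the values given by the labels. By (C4), the vector $(x_s(\mathsf{Pr}_A\phi_i))_i$ is a limit of mean vectors of finitely supported probability measures on $Y_A(x_s)$. An ultralimit of these measures is a finitely additive measure on all subsets of $Y_A(x_s)$ with exactly this mean vector. For $A\notin\mathtt{Int}$, place it on the $A$-samples of $s$ and use it as $\mu_{s,A}$. For $A\in\mathtt{Int}$, do this only for a top $s$, place the measure on its $A$-children, and use it throughout the class. All remaining measures are concentrated at their own states. The introspection conditions hold by construction.

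In $\mathcal L_{\mathsf{cr}}$, adjoin a disjoint finite classical model that realises all the $0/1$ vectors in (C1). One exists by the finite model property of the event logic. Define $\mu_{s,A}$ on this part using the convex coefficients in (C1). Make all sets measurable, and choose the remaining measures and the classical valuation on the tree arbitrarily.

We show by induction on $\phi$ that $\mathcal I(\phi,s)=x_s(\phi)$ whenever $s$ has level $e$ and $\phi\in\Phi_e$. Atoms and connectives are immediate. The case of $[a]$ follows from (C3). The case of $\mathsf{Pr}_A$ with $A\notin\mathtt{Int}$ follows from the choice of measure.

Finally, let $\phi$ be an $A$-formula with argument $\psi\in\Phi_{e-1}$, and let $t$ be the top of the class of $s$. Every member of this class has level at least $e-1$, so the induction hypothesis applies to $\psi$ throughout the class. By (C2) and (C3), or by the choice of measure, $\mathcal I(\phi,s)=x_t(\phi)$. This equals $x_s(\phi)$, because either $s=t$ or $x_s\in X_{\mathsf K_A}(x_t)$.

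For the finite variants, keep only one child attaining each infimum below $1$, together with the finitely many children used in the convex combinations of (C4). The same argument applies, and the model is finite. ∎

## B Proofs of Section 5

**Proof of Lemma 4.** Put $\mathcal C=\overline G\otimes_{\mathbb Q}\mathcal A$, and extend $\mathbb E$ to $\mathcal C$ by $\overline G$-linearity. The set $S$ is closed and bounded. By the separation theorem and (F1), it suffices to prove $\mathbb E(\ell(\vec\phi))\ge0$ for every affine function $\ell$ over $\overline G$ that is nonnegative on $S$. Fix such an $\ell$.

*Step 1: two consequences of (1).* First,
$$\mathbb E(fs^2)\ge0\qquad\text{for }0\le f\in\mathcal A\text{ and }s\in\mathcal C.\tag{2}$$
To see this, write $s=\sum_iz_if_i$ with $f_i\in\mathcal A$. Then $\mathbb E(fs^2)$ is a quadratic form in $z$ with coefficients in $G$. If each $z_i$ is $\pm c_i$ with $c_i\in[0,1]_G$, its value is $\mathbb E(f(\sum_i\pm\hat c_if_i)^2)\ge0$, by (1). By scaling, the form is nonnegative over $G$. Diagonalising it over $G$ shows that it is nonnegative over $\overline G$.

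Second, for a rational polynomial $P$ and a tuple $c$ from $[0,1]_G$,
$$P(c)>0\quad\Longrightarrow\quad(P(\hat c)>0)\text{ is almost sure}.\tag{3}$$
Indeed, for the crisp formula $e=(P(\hat c)\le0)$ we have $P(c)\,\mathbb E(e)=\mathbb E(P(\hat c)e)\le0$.

*Step 2: the field at a valuation.* Let $u$ be a valuation that sends all almost sure formulas to $1$. Define
$$\mathfrak p=\{f\in\mathcal A\mid |u(f)|<u(\hat c)\text{ for all }c\in(0,1]_G\}.$$
By (3), every strict rational polynomial inequality among elements $c$ also holds among the corresponding $u(\hat c)$. In particular, for positive $c,c'$ and positive integers $n$,
$$0<n\,u\big(\widehat{c/(n+1)}\big)<u(\hat c),\qquad u\big(\widehat{cc'/2}\big)<u(\hat c)\,u(\hat c').$$
The first inequalities show that $\mathfrak p$ is an ideal containing the kernel of $u$. The last shows that its complement is closed under products. Also $1\notin\mathfrak p$, and $\mathfrak p$ is convex for the order given by $u$. So $\mathcal A/\mathfrak p$ is an ordered domain. Let $k$ be its ordered field of fractions.

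If $P(c)=0$, apply (3) to $c'\pm P(c)>0$ for all $c'\in(0,1]_G$ to obtain $P(\hat c)\in\mathfrak p$. If $P(c)>0$, apply (3) to $P(c)-c'>0$ for a small positive $c'$ to see that $P(\hat c)$ is positive modulo $\mathfrak p$. Hence $c\mapsto\hat c+\mathfrak p$ extends to an embedding of ordered fields $G\to k$.

Let $J$ be the ideal of $\mathcal C$ generated by $\mathfrak p$ and all $\hat c-c$. Suppose $f\in\mathcal A\setminus\mathfrak p$. Then $|u(f)|\ge u(\hat c)$ for some $c>0$. Using $\to_\Pi$, we find $f'\in\mathcal A$ with $u(ff')=u(\hat c)$. Thus $ff'\equiv c$ modulo $J$, and $f$ is invertible in $\mathcal C/J$. The map $\mathcal A/\mathfrak p\to\mathcal C/J$ therefore extends to a $G$-algebra homomorphism on $k$, and then to a $\overline G$-algebra homomorphism
$$\overline G\otimes_Gk\longrightarrow\mathcal C/J.\tag{4}$$

*Step 3: a local sum of squares.* Let $y\in[0,1]_k^m$ be the image of $\vec\phi$. The formula $\theta(\vec\phi,\hat c)$ holds at $u$, and weak inequalities survive reduction modulo $\mathfrak p$. So $\theta(y,c)$ holds in $k$.

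Let $G'\subseteq\overline G$ be a finite extension of $G$ containing the coefficients of $\ell$. The ring $G'\otimes_Gk$ is a finite product of fields. Consider any ordering of a factor that extends the orderings of $G'$ and $k$. The assertion that $\ell$ is nonnegative on $S$ has parameters in $G'$, so by (F1) it holds in the real closure of that factor. Hence $\ell(y)\ge0$ in this ordering.

By (F4), in each factor $\ell(y)$ is a sum of elements $rws^2$ with $0\le r\in G'$ and $0\le w\in k$. Multiplying each $s$ by the idempotent of its factor gives such a sum in $G'\otimes_Gk$. Each $r$ is a square in $\overline G$, and the denominator of $w$ can be absorbed into $s$. Applying (4), we obtain
$$\ell(\vec\phi)\in\sum_if_is_i^2+J,\qquad f_i\in\mathcal A,\quad u(f_i)\ge0,\quad s_i\in\mathcal C.\tag{5}$$

Call $g\in\mathcal C$ *good at $u$* if, for every positive $\delta\in\overline G$, there is a crisp $e$ with $u(e)=1$ such that
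$$\mathbb E(e'(g+\delta))\ge0\qquad\text{for all crisp }e'\le e.$$
Good elements are closed under sums and nonnegative scalar multiples. They include the following.

- Each $f_is_i^2$ in (5) is good. Take $e=(f_i\ge0)$ and use (2).
- Each $\pm(\hat c-c)f$ with $f\in\mathcal A$ is good, by (1).
- Each $f\in\mathfrak p$ is good. By (F2), choose $c\in(0,1]_G$ with $c\le\delta$, and take $e=(|f|\le\hat c)$. Then $\mathbb E(e'(f+\delta))\ge(\delta-c)\,\mathbb E(e')\ge0$.

The elements of the last two kinds are closed under negation and span $J$ over $\overline G$. So all of $J$ is good, and by (5), $\ell(\vec\phi)$ is good at $u$.

*Step 4: compactness.* Fix $\delta>0$. For each $u$ as in Step 2, choose a crisp $e_u$ witnessing that $\ell(\vec\phi)$ is good for this $\delta$. No valuation satisfies all almost sure formulas together with all $\neg e_u$. By Lemma 1, some finite disjunction $e_{u_1}\vee\dots\vee e_{u_r}$ is almost sure.

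Partition this disjunction into crisp formulas $e'_i\le e_{u_i}$. Its complement contributes nothing to any expectation, since the elements of $\mathcal A$ are bounded. Therefore
$$\mathbb E(\ell(\vec\phi))+\delta=\sum_i\mathbb E\big(e'_i(\ell(\vec\phi)+\delta)\big)\ge0.$$
As $\delta$ was an arbitrary positive element of $\overline G$, we have $\mathbb E(\ell(\vec\phi))\ge0$. ∎

**Proof of Theorem 2.** It remains to verify (C4) in the induction step of Lemma 3. Keep its notation, fix $A$, and put $b=(\mathbb E\phi_i)_{i\le m}$.

If $A\notin\mathtt{Int}$, take $G=F$. Richness and (P4) provide formulas $\hat c$ satisfying (1).

If $A\in\mathtt{Int}$, take the field $G$ and the formulas $\hat c$ constructed for $\Box=\mathsf K_A$ in Lemma 3. By (P6), $G$ contains the values of $\mathbb E$. By (P5) and (P2),
$$c\le v(\mathsf K_A\hat c)\le\mathbb E(\hat c)\le v(\neg\mathsf K_A\neg\hat c)\le c.$$
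By (R2), the same argument gives $\mathbb E(\hat c\bullet\hat c)=c^2$. So (P4) again yields (1).

In both cases, $Z_A(x)$ is definable over $G$. By (F1), we may work over $\overline G$.

*The calculus $\mathsf{HF}$.* Let $S$ be the closure of $Z_A(x)$, described by weak inequalities as in (F3). We claim that the corresponding crisp formula is almost sure. If $A\notin\mathtt{Int}$, the description can be chosen without parameters, and the formula follows tautologically from the theorem $T_{d-1}(\Phi_{d-1})$. If $A\in\mathtt{Int}$, the formula is forced by (iv) in Lemma 3, and hence almost sure by (P5). By Lemma 4, $b$ lies in the convex hull of $S$, which is the closed convex hull of $Z_A(x)$.

*The calculus $\mathsf{HF}_{\mathsf{fin}}$.* If $P(c)=0$, then $\mathbb E(P(\hat c)^2)=0$ by (1), so $(P(\hat c)=0)$ is almost sure by (W2). Together with (3) and (F1), this shows that $\theta(\hat c)$ is almost sure for every true condition $\theta(c)$.

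Call $Z\subseteq[0,1]_{\overline G}^m$ *full* if it has a definition $\theta(y,c)$ such that $\theta(\vec\phi,\hat c)$ is almost sure. As in (iv), every condition with parameters in $[0,1]_G$ that holds throughout a full set gives an almost sure formula. The set $Z_A(x)$ is full, by the argument just used for $S$. Choose a full $Z\subseteq Z_A(x)$ whose affine hull has least dimension. By (F3) and Lemma 4, $b$ lies in the closed convex hull of $Z$.

Suppose that $b$ is not in the convex hull of $Z$. By the supporting hyperplane theorem and (F1), there is an affine $\ell$ over $\overline G$ with $\ell(b)=0$ that is nonnegative and not identically zero on $Z$.

Let $\sigma$ range over the $G$-embeddings into $\overline G(\sqrt{-1})$ of the finite extension generated by the coefficients of $\ell$. Scale $\ell$ by a positive element of $G$ so that all coefficients of all conjugates $\ell^\sigma$ have modulus at most $1/(m+1)$. The polynomial
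$$Q(y,T)=\prod_\sigma\big(T-\ell^\sigma(y)\big)$$
has coefficients in $G$ that are bounded by an integer.

For $y$ in the unit cube with $\ell(y)>0$, let $r(y)$ be the absolute value of the lowest nonzero coefficient of $Q(y,\cdot)$. Otherwise, let $r(y)=0$. When $\ell(y)>0$, the number $r(y)$ is the product of the moduli of the nonzero roots of $Q(y,\cdot)$. All these moduli are at most $1$, and one of the roots is $\ell(y)$. Hence $0<r(y)\le\ell(y)$.

By (F2) and Convention 2, $r(y)=t(y,c)$ for a term $t$ and parameters $c$ from $[0,1]_G$. Put $\rho=t(\vec\phi,\hat c)$. Apply (F3) and Lemma 4 to the tuple $(\vec\phi,\rho)$ and the closure of $\{(y,r(y))\mid y\in Z\}$. On this closure, the last coordinate is at most $\ell(y)$. Therefore $\mathbb E\rho\le\ell(b)=0$.

By (W2), $(\rho=0)$ is almost sure. So $Z\cap\{\ell=0\}$ is full, although its affine hull has smaller dimension than that of $Z$. This contradiction shows that $b$ lies in the convex hull of $Z$, and hence in that of $Z_A(x)$.

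Thus Lemma 3 holds for both calculi, and Theorem 2 follows from Proposition 1 and Lemmas 2 and 3 exactly as Theorem 1 did. ∎
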